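# The power envelope of invariant two-sample tests under spiked covariance with log-concave components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection test of Wang and Xu compares two $p$-variate normal means under a spiked covariance. With $n$ observations and $p/n^2\to0$, it detects squared mean differences of order $\sqrt p/n$. We determine how far its power function can be improved, by tests invariant under rotations and translations, when the data have independent log-concave components in an unknown eigenbasis. Suppose that the number of spikes is fixed, the sample sizes are comparable, $p\ge n^{1+\varepsilon}$, and the mean difference is orthogonal to the principal subspace with squared length $O(\sqrt p/n)$. Then the largest power is $\Phi\big(-z_\alpha+\sqrt{h_1^2+h_2^2}\big)+o(1)$. Here $h_1$ is the normal-theory signal to noise ratio, and $h_2$ is proportional to the inner product of the mean difference with a skewness vector. If the skewness does not vanish, the normal-theory power is optimal in all these directions if and only if $p/n^2\to\infty$. When $p/n^2\to0$, the separation boundary along the skewness vector falls to $p/n^2$. Linear combinations of two explicit statistics attain the envelope.

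*Keywords:* high dimension, mean test, power envelope, skewness, spiked covariance model

## 1. Introduction

Let $X_{k,1},\ldots,X_{k,n_k}$, $k=1,2$, be independent random samples in $\mathbb R^p$ with means $\mu_1,\mu_2$ and common covariance $\mathbf\Sigma$. Write $\delta=\mu_1-\mu_2$, $n=n_1+n_2$ and $\tau=1/n_1+1/n_2$. The hypotheses are
$$H_0:\delta=0\quad\text{vs.}\quad H_1:\delta\ne0.\tag{1}$$

For large $p$, Bai and Saranadasa (1996) and Chen and Qin (2010) test (1) by estimating $\|\delta\|^2$. The statistic of the latter paper is the case $\mathbf B=\mathbf I_p$ of
$$T_{CQ}(\mathbf B)=(\bar X_1-\bar X_2)^T\mathbf B(\bar X_1-\bar X_2)-\frac1{n_1}\operatorname{tr}(\mathbf B\mathbf S_1)-\frac1{n_2}\operatorname{tr}(\mathbf B\mathbf S_2),$$
where $\bar X_k$ and $\mathbf S_k$ are the sample means and covariances.

Wang and Xu (2018) studied the spiked model $\mathbf\Sigma=\mathbf V\mathbf\Lambda\mathbf V^T+\sigma^2\mathbf I_p$ and removed the estimated principal subspace before testing. Let $(\mathbf V,\tilde{\mathbf V})$ be an orthogonal matrix and let $z_\alpha=\Phi^{-1}(1-\alpha)$. For normal data with $p/n^2\to0$ and $\|\delta\|^2=O(\sqrt p/n)$, they obtained the asymptotic power
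$$\Phi(-z_\alpha+h_1),\qquad h_1=\frac{\|\tilde{\mathbf V}^T\delta\|^2}{\sigma^2\sqrt{2\tau^2p}}.\tag{2}$$

A related test is due to Aoshima and Yata (2018). The closest later work is Wang (2026). It shows that, for normal data and $n=o(p)$, (2) is the asymptotic maximin power against shifts orthogonal to the principal subspace. It attains (2) without the condition $p/n^2\to0$, and obtains the same limit for some non-normal data with skewed factors. Without spikes, the power of $T_{CQ}(\mathbf I_p)$ is also shared, under suitable conditions, by kernel and energy tests (Ramdas et al., 2015) and by spatial sign and rank tests (Chakraborty and Chaudhuri, 2017).

These results leave open whether (2) can be exceeded for non-normal data. Wang and Xu simulate such data as independent components, including skewed chi-squared ones, mixed by an unknown rotation. The mixing directions cannot be estimated consistently when $p\gg n$ (Auddy and Yuan, 2023), so one might expect no gain for a test that is invariant under rotations and translations, as theirs is.

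We show that there is a gain and compute it exactly. For log-concave components, $p\ge n^{1+\varepsilon}$ and local shifts orthogonal to the principal subspace, the best invariant test replaces $h_1$ in (2) by $\sqrt{h_1^2+h_2^2}$. The new term depends on the component laws only through their third and fourth moments. It can dominate $h_1$ in the range $p/n^2\to0$ in which (2) was derived.

A heuristic calculation explains the order of the gain. For centred data with identity covariance, the vector $\mathrm E(\|X\|^2X)$ can have squared length of order $p$. Its natural estimator has squared error of order $p^2/n$, so the squared cosine between the two is of order $n/p$. A test along the estimated direction pays for one degree of freedom instead of $p$, and has noncentrality of order $n\|\delta\|^2\cdot n/p$. In low dimension, the use of squared residuals to gain efficiency under skewness is known; see Im and Schmidt (2008).

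The main work is to show that nothing else in the Gram matrix helps. Bubeck and Ganguly (2018) proved that its off-diagonal part is close to a Gaussian matrix in total variation when $p\gg n^3\log^2p$, and is not when $p\ll n^3$. The gain found here requires $p=O(n^2)$ and comes from dependence between the diagonal and off-diagonal parts. We therefore approximate the likelihood ratio without approximating either law by a Gaussian one.

Section 2 states the envelope, and Section 3 constructs tests that attain it. Section 4 evaluates the formula in an example, and Section 5 discusses its limits. All proofs are in the appendices.

## 2. Asymptotic power of invariant tests

We fix $\alpha\in(0,1)$ and let $n\to\infty$, with $n_1/n_2$ tending to a positive finite limit.

**Assumption 1.** *The observations are $X_{k,i}=\mu_k+\mathbf U\mathbf DY_{k,i}$, where $\mathbf U=(u_1,\ldots,u_p)=(\mathbf V,\tilde{\mathbf V})$ is orthogonal, $\mathbf V$ has $r$ columns, and*
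$$\mathbf D^2=\operatorname{diag}(\lambda_1+\sigma^2,\ldots,\lambda_r+\sigma^2,\sigma^2,\ldots,\sigma^2).$$
*The number $r\ge0$ is fixed and known, $\sigma>0$ is fixed, and $\lambda_i\asymp p^\beta$ for a fixed $\beta\ge1/2$. The $Y_{k,i}$ are i.i.d. with independent coordinates. The $j$th coordinate has a log-concave law $F_j$ with mean $0$ and variance $1$, which may depend on $n$.*

The conditions on $\mathbf\Sigma$ are those of Wang and Xu. Their normal and standardized $\chi^2_4$ components are covered, as are exponential and uniform components. Finite Fisher information is not required.

For $Y\sim F_j$, put $\kappa_j=\mathrm EY^3$ and $v_j=\operatorname{Var}(Y^2)$. Define
$$\gamma=\sum_{j>r}\kappa_ju_j,\qquad v=\sum_{j>r}v_j,\qquad h_2=\frac{\gamma^T\delta}{\sigma}\sqrt{\frac{n}{\tau pv}}.\tag{3}$$
If $\epsilon=\sigma^{-1}\tilde{\mathbf V}\tilde{\mathbf V}^T(X_{1,1}-\mu_1)$, then $v=\operatorname{Var}\|\epsilon\|^2\asymp p$. Also $\gamma=\mathrm E(\|\epsilon\|^2\epsilon)$, the skewness vector of Móri et al. (1994).

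A test is *invariant* if it is unchanged when one orthogonal transformation and one translation are applied to all observations. Equivalently, it depends on the labelled observations only through their pairwise distances. Let $\pi_n(\delta)$ be the supremum of the power at $\delta$ over invariant tests of size at most $\alpha$. The tests in this supremum may be tailored to $\mathbf D$, the $F_j$ and $\mathbf U^T\delta$.

**Theorem 1.** *Under Assumption 1, suppose that $p\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, $\mathbf V^T\delta=0$ and $\|\delta\|^2=O(\sqrt p/n)$. Then*
$$\pi_n(\delta)=\Phi\Big(-z_\alpha+\sqrt{h_1^2+h_2^2}\Big)+o(1).$$

Let $\rho^2=\|\gamma\|^2/v$, which is at most $1$ by the Cauchy–Schwarz inequality. Let $\psi$ be the angle between $\delta$ and $\gamma$. For $\mathbf V^T\delta=0$, the definitions give
$$h_2^2=\sqrt2\,\rho^2\cos^2\psi\;\frac n{\sqrt p}\;h_1.\tag{4}$$

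**Corollary 1.** *Under the conditions of Theorem 1, suppose that $\liminf\rho>0$.*

(a) *The relation $\pi_n(\delta)=\Phi(-z_\alpha+h_1)+o(1)$ holds for every sequence $\delta$ allowed in Theorem 1 if and only if $p/n^2\to\infty$.*

(b) *Let $p/n^2\to0$ and $\liminf|\cos\psi|>0$. Then $\pi_n(\delta)\to\alpha$ if and only if $n^2\|\delta\|^2/p\to0$, and $\pi_n(\delta)\to1$ if and only if $n^2\|\delta\|^2/p\to\infty$.*

**Remark 1.** The upper bound is also a minimax bound for arbitrary tests. Fix $\mathbf U^T\delta$, take $n_1\mu_1+n_2\mu_2=0$, and consider any test whose size is at most $\alpha$ for every $\mathbf U$. Averaging the test over rotations produces a function of the Gram matrix, to which our proof applies. Hence its power, averaged over a Haar distributed $\mathbf U$, obeys the same bound.

The upper bound rests on a result about Gram matrices, which we state for $r=0$. Let $\mathbf Y$ be a $p\times n$ matrix with independent entries, those in row $j$ having law $F_j$. Write $\kappa=(\kappa_1,\ldots,\kappa_p)^T$. Let $w\in\mathbb R^n$ be a unit vector with $\|w\|_\infty=O(n^{-1/2})$, and put
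$$\mathbf G_\theta=(\mathbf Y+\theta w^T)^T(\mathbf Y+\theta w^T),\qquad\theta\in\mathbb R^p.$$
For a symmetric matrix $\mathbf G$, let $\mathbf G^\circ$ be its off-diagonal part and let $d=d(\mathbf G)=(G_{ii}-p)_{i\le n}$. Define
$$R_1(\mathbf G)=\frac{w^T\mathbf G^\circ w}{\sqrt{2p}},\qquad R_2(\mathbf G)=\frac{d^T\mathbf G^\circ w}{\sqrt{npv}}.$$

**Proposition 1.** (a) *If $p/n\to\infty$, then $(R_1(\mathbf G_0),R_2(\mathbf G_0))$ converges in law to $N_2(0,\mathbf I_2)$.*

(b) *Suppose that $p\ge n^{1+\varepsilon}$, and that $h_1=\|\theta\|^2/\sqrt{2p}$ and $h_2=\kappa^T\theta\sqrt{n/(pv)}$ are bounded. If $0\le\varphi_n\le1$ is measurable and $\mathrm E\varphi_n(\mathbf G_0)\le\alpha$, then*
$$\mathrm E\varphi_n(\mathbf G_\theta)\le\Phi\Big(-z_\alpha+\sqrt{h_1^2+h_2^2}\Big)+o(1).$$

## 3. A skewness test

To turn $R_1$ and $R_2$ into statistics, we must remove the spikes, the common mean and the unknown scale.

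For the spikes we use a cross-data matrix, an idea of Yata and Aoshima (2010). Choose integers $m$ with $m/\sqrt n\to\infty$ and $m/n\to0$. Set aside $2m$ observations from each sample, and let $\mathbf W_k$ have columns $(X_{k,2i-1}-X_{k,2i})/\sqrt2$, $i\le m$. Let $\mathbf L_1$ and $\mathbf L_2$ contain the $r$ leading left and right singular vectors of $\mathbf W_1^T\mathbf W_2$. Put
$$\mathbf B_0=\mathbf I_p-\mathbf W_2\mathbf L_2(\mathbf L_1^T\mathbf W_1^T\mathbf W_2\mathbf L_2)^{-1}\mathbf L_1^T\mathbf W_1^T,\qquad\mathbf B=\tfrac12(\mathbf B_0+\mathbf B_0^T).$$
For $r=0$ take $\mathbf B=\mathbf I_p$. The matrix $\mathbf B$ can have negative eigenvalues. Wang (2026) explains why negative weights are useful when $p/n^2\not\to0$.

Relabel the remaining observations as $X_1,\ldots,X_N$. Their group sizes are $N_k=n_k-2m$ and their overall mean is $\bar X$. Let $\tau'=1/N_1+1/N_2$. Set $w_i=1/(N_1\sqrt{\tau'})$ in the first group and $w_i=-1/(N_2\sqrt{\tau'})$ in the second. Define
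$$\hat q_i=(X_i-\bar X)^T\mathbf B(X_i-\bar X),\qquad\hat t_i=\sum_{l\ne i}w_l(X_i-\bar X)^T\mathbf B(X_l-\bar X).$$
Let $\mathbf J$ be the $N\times N$ matrix that subtracts group averages. With $T_{CQ}(\mathbf B)$ computed from the remaining observations, put
$$Q_1=\sqrt{\frac N2}\,\frac{T_{CQ}(\mathbf B)}{\tau'\|\mathbf J\hat t\|},\qquad Q_2=\sqrt N\,\frac{\hat q^T\mathbf J\hat t}{\|\mathbf J\hat q\|\,\|\mathbf J\hat t\|}.$$

Thus $Q_2/\sqrt N$ is a within-group correlation. It compares the squared length of an observation with its inner product with the contrast of the other observations. Both statistics are invariant, and the only model parameter they use is $r$.

**Theorem 2.** *Under Assumption 1, suppose that $p/n\to\infty$ and $\|\delta\|^2=O(\sqrt p/n)$. Then*
$$Q_1=R_1+h_1+o_P(1),\qquad Q_2=R_2+h_2+o_P(1+|h_2|),$$
*where $(R_1,R_2)$ converges in law to $N_2(0,\mathbf I_2)$.*

This theorem does not require $\mathbf V^T\delta=0$. It has the following immediate consequence.

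**Corollary 2.** *Under the conditions of Theorem 2, both tests below have asymptotic size $\alpha$.*

(a) *For a fixed unit vector $(x_1,x_2)$, reject when $x_1Q_1+x_2Q_2>z_\alpha$. If $h_2$ is bounded, the power is $\Phi(-z_\alpha+x_1h_1+x_2h_2)+o(1)$.*

(b) *For $c_n\to\infty$, reject when $Q_1>z_\alpha$ or $|Q_2|>c_n$. The power is at least $\Phi(-z_\alpha+h_1)+o(1)$, and it tends to $1$ if $|h_2|/c_n\to\infty$.*

**Remark 2.** The test in (a) reaches the envelope when $(x_1,x_2)$ points along $(h_1,h_2)$. The test in (b) applies the power enhancement principle of Fan et al. (2015). It retains (2) at every local alternative and, in the setting of Corollary 1(b), is consistent once $\|\delta\|^2\gg c_n^2p/n^2$. The sequence $c_n$ may diverge arbitrarily slowly.

## 4. Numerical illustration

For the components $(\chi_4^2-4)/\sqrt8$ used by Wang and Xu, $\kappa_j=\sqrt2$ and $v_j=5$, so $\rho^2=2/5$. Take $p=800$, $\alpha=0.05$, $h_1=1$ and $\delta$ parallel to $\gamma$. The entries below are values of the asymptotic formulas, not simulation results.

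| $n_1=n_2$ | $h_2^2$ | Power (2) | Envelope in Theorem 1 |
|---|---|---|---|
| 50 | 2 | 0.26 | 0.53 |
| 100 | 4 | 0.26 | 0.72 |
| 150 | 6 | 0.26 | 0.84 |

Wang and Xu draw the direction of $\delta$ uniformly. Then $\mathrm Eh_2^2=O(n/p^{3/2})$, so the gain is asymptotically invisible in their design.

## 5. Concluding remarks

Under the conditions of Theorem 1, two statistics determine the power envelope of invariant tests. If $\gamma=0$, then (2) is optimal in every direction allowed there, even when the component densities have jumps. If $\rho$ stays away from zero and $p=O(n^2)$, it is not.

We do not treat heavy-tailed components, such as the $t_4$ law in the simulations of Wang and Xu. The upper bound also excludes shifts with a component in the principal subspace.

Some restriction on $p/n$ is necessary. For $p=o(n)$, the formula would give nontrivial power at some $\|\delta\|^2=o(1/n)$, which is impossible for components with bounded Fisher information. We leave open the envelope for $p\asymp n$.

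## Appendix A. Proofs of the results in Section 2

Constants $C$ do not depend on $n$, $p$, the $F_j$ or the test function. The symbol $\circ$ between vectors is the entrywise product. Matrices and tensors carry the Euclidean inner product, with norm $\|\cdot\|_F$.

Let $\mathcal C$ be the class of smooth functions $\varphi$ of a symmetric $n\times n$ matrix such that $|\varphi|\le1$ and all derivatives have polynomial growth. The gradient $\nabla\varphi$ is a symmetric matrix.

We use the following facts from Bobkov and Ledoux (2019, Appendix B). If $F$ is log-concave with variance $1$ and density $f$, then $I(u)=f(F^{-1}(u))$ is concave on $(0,1)$, $I\le1$ and $I(1/2)\ge12^{-1/2}$. Hence
$$\min(u,1-u)/\sqrt3\le I(u)\le1.\tag{5}$$
In particular, the moments of each order of the $F_j$ are uniformly bounded, and $v_j\asymp1$.

For $Y\sim F_j$, the operator of Stein (1986) is
$$\mathcal Sg(x)=\frac1{f_j(x)}\int_x^\infty\{g(y)-\mathrm Eg(Y)\}f_j(y)\,dy.$$
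By Fubini's theorem, for $g$ and $\phi'$ of polynomial growth,
$$\operatorname{Cov}(g(Y),\phi(Y))=\mathrm E[\mathcal Sg(Y)\phi'(Y)].\tag{6}$$
Moreover,
$$|g(x)|\le(1+|x|)^a\ \text{for all }x\quad\Longrightarrow\quad|\mathcal Sg(x)|\le C_a(1+|x|)^a\tag{7}$$
on the interior of the support. Indeed, above the median, (5) bounds the hazard rate from below. So $(1-F_j)/f_j$ is bounded there, and $Y-x$ given $Y>x$ is stochastically smaller than a fixed exponential variable. The argument below the median is symmetric.

**Lemma 1.** *Suppose that $p/n\to\infty$. Let $\theta\in\mathbb R^p$, $\varphi\in\mathcal C$, and let $t\ge1$ be a fixed integer. Let $\mathcal T$ be a square integrable random element of $(\mathbb R^{n\times n})^{\otimes t}$. For large $n$,*
$$|\mathrm E\langle\mathcal T,\nabla^t\varphi(\mathbf G_\theta)\rangle|\le C_tp^{-t/2}(\mathrm E\|\mathcal T\|_F^2)^{1/2}$$
*in each of the following cases.*

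(a) *$\mathcal T$ is a function of the rows of $\mathbf Y$ outside a fixed set of at least $p/4$ rows.*

(b) *$t=1$, and $\mathcal T$ is a sum of square integrable terms, each depending on at most two rows.*

*Proof.* Let $\mathbf Z$ consist of $P\ge\max(4n,40)$ rows of $\mathbf Y+\theta w^T$. We first construct a symmetric random matrix $\mathbf\Xi$, depending only on these rows, such that
$$\mathrm E\langle\mathbf H,\nabla\phi(\mathbf Z^T\mathbf Z)\rangle=\mathrm E[\phi(\mathbf Z^T\mathbf Z)\langle\mathbf H,\mathbf\Xi\rangle],\qquad\mathrm E\langle\mathbf H,\mathbf\Xi\rangle^2\le\frac CP\|\mathbf H\|_F^2.\tag{8}$$
Here $\mathbf H$ is any fixed symmetric matrix, and $\phi$ is any smooth function whose derivatives have polynomial growth. We follow the method of Ball et al. (2003), which bounds Fisher information by the divergence of a vector field.

*Step 1: change of variables.* Write $Y_{ji}=F_j^{-1}(u)$, where $u=1/(1+e^{-g_{ji}})$ and the $g_{ji}$ are independent standard logistic variables. Put $\chi_{ji}=\partial Y_{ji}/\partial g_{ji}=u(1-u)/I_j(u)$. Concavity gives $-1/(1-u)\le I_j'/I_j\le1/u$. Together with (5), this yields
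$$\chi_{ji}\le C,\qquad|\partial\log\chi_{ji}/\partial g_{ji}|\le1,\qquad\Pr(\chi_{ji}\le s)\le4s.$$
Let $\mathbf A_i=\operatorname{diag}(\chi_{1i},\ldots,\chi_{Pi})\mathbf Z$ and $\mathbf K_i=\mathbf A_i^T\mathbf A_i$. Let $\ell_i$ be the smallest eigenvalue of $\mathbf K_i$.

*Step 2: an inverse moment.* We show that $\mathrm E\ell_i^{-2}\le C/P^2$ by a sample compression argument. See Mourtada (2022) for bounds of this type with identically distributed rows.

The rows $a_j$ of $\mathbf A_i$ are independent. For fixed $x$ with $\|x\|\ge1$, the variable $(\mathbf Zx)_j$ is log-concave with variance at least $1$, so its density is at most $1$. Thus $\Pr(|a_j^Tx|\le s)\le6\sqrt s$.

If $\ell_i\le s^2P/2$, some unit vector satisfies $|a_j^Tx|\le s$ for all $j$ in a set $E$ of size at least $P/2$. The polytope defined by these inequalities is almost surely bounded, so it has a vertex of norm at least $1$. That vertex is determined by $n$ equations $a_j^Tx=\pm s$.

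There are at most $4^P$ choices of $E$, these equations and their signs. Given the $n$ rows that determine the vertex, at least $P/4$ further independent rows must satisfy the inequalities. Hence
$$\Pr(\ell_i\le s^2P/2)\le4^P(6\sqrt s)^{P/4}\le(Cs)^{P/8}.$$
Since $P\ge40$, integration gives the claim.

*Step 3: the vector field.* Let $\mathbf N$ be the field in the variables $(g_{ji})$ with columns $\nu_i=\mathbf A_ib_i$, where $b_i=\mathbf K_i^{-1}\mathbf He_i/2$. Since $\mathbf A_i^T\nu_i=\mathbf He_i/2$, the derivative of $\mathbf Z^T\mathbf Z$ along $\mathbf N$ is $\mathbf H$. Differentiation gives
$$d\nu_i=(\mathbf I-\mathbf A_i\mathbf K_i^{-1}\mathbf A_i^T)(d\mathbf A_i)b_i-\mathbf A_i\mathbf K_i^{-1}(d\mathbf A_i)^T\nu_i,$$
$$\frac{\partial\mathbf A_i}{\partial g_{jl}}=\chi_{ji}\chi_{jl}e_je_l^T+\mathbf 1_{\{l=i\}}\frac{\partial\log\chi_{ji}}{\partial g_{ji}}e_je_j^T\mathbf A_i.$$
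Summing the squared derivatives over $j$ and $l$, we obtain
$$\|\nu_i\|^2+\|\nabla\nu_i\|_F^2\le C\big(P\|b_i\|^2+\|\nu_i\|^2\operatorname{tr}\mathbf K_i^{-1}+\|\nu_i\|^2\big)\le C\|\mathbf He_i\|^2\big(P\ell_i^{-2}+\ell_i^{-1}\big).$$
By Step 2, $\mathrm E(\|\mathbf N\|_F^2+\|\nabla\mathbf N\|_F^2)\le C\|\mathbf H\|_F^2/P$. The field is locally Lipschitz on almost every coordinate line, because the rows that stay fixed on that line have rank $n$. It therefore belongs to the Sobolev space $W^{1,2}$ of the product logistic law.

Write the logistic density as $e^{-W}$, so that $0\le W''\le1/2$. Let $a,b$ range over pairs $(j,i)$, and put $\mathcal D\mathbf N=\sum_a\{W'(g_a)N_a-\partial_aN_a\}$. The operator $\mathcal D$ is adjoint to the gradient, and
$$\mathrm E(\mathcal D\mathbf N)^2=\mathrm E\sum_aW''(g_a)N_a^2+\mathrm E\sum_{a,b}\partial_aN_b\,\partial_bN_a\le\mathrm E(\|\mathbf N\|_F^2+\|\nabla\mathbf N\|_F^2).$$
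These facts follow by integration by parts for smooth compactly supported fields, and extend to $W^{1,2}$ by density. Since $\mathbf N$ is linear in $\mathbf H$, setting $\langle\mathbf H,\mathbf\Xi\rangle=\mathcal D\mathbf N$ proves (8).

*Step 4: conclusion.* For (a), divide the given set of rows into $t$ nearly equal blocks and apply (8) once in each. This use of independent summands is familiar from entropic limit theory; see Bobkov et al. (2014). We get
$$\mathrm E\langle\mathcal T,\nabla^t\varphi(\mathbf G_\theta)\rangle=\mathrm E[\varphi(\mathbf G_\theta)\langle\mathcal T,\mathbf\Xi_1\otimes\cdots\otimes\mathbf\Xi_t\rangle],$$
where $\mathcal T,\mathbf\Xi_1,\ldots,\mathbf\Xi_t$ are independent. The second moment operator of the tensor product has norm at most $(Ct/p)^t$, which proves (a).

For (b), divide the rows into three blocks of size at least $p/4$. Each term in the Hoeffding decomposition of $\mathcal T$ involves at most two rows, so it misses a block. Thus $\mathcal T$ is an orthogonal sum of three terms to which (a) applies. $\square$

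For $x\in\mathbb R^2$, define the following functions of a symmetric matrix $\mathbf G$:
$$a=x_1\sqrt{\frac p2}\,w+x_2\sqrt{\frac p{nv}}\,d,\qquad\mathbf H=(aw^T+wa^T)^\circ,$$
$$Z=\frac{\langle\mathbf H,\mathbf G\rangle}{2p}=x_1R_1+x_2R_2,\qquad\mathcal I=\frac{\|\mathbf H\|_F^2}{2p}.$$
The matrix $\mathbf H$ has zero diagonal and depends only on the diagonal of $\mathbf G$. Replacing $\mathbf G$ by $\mathbf G+s\mathbf H$ therefore leaves $\mathbf H$ and $\mathcal I$ unchanged, and adds $s\mathcal I$ to $Z$.

Note that $p\mathcal I=\|a\|^2+(a^Tw)^2-2\|a\circ w\|^2$. At $\mathbf G_0$, the $d_i$ are i.i.d. and centred, with variance $v$ and fourth moment $O(p^2)$. Consequently, for bounded $x$,
$$\mathrm E\big|\mathcal I(\mathbf G_0)-\|x\|^2\big|\to0.\tag{9}$$

**Lemma 2.** *Suppose that $p/n\to\infty$ and $x$ is bounded. For $\varphi\in\mathcal C$, with all functions evaluated at $\mathbf G_0$,*
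$$|\mathrm E(Z\varphi)-\mathrm E\langle\mathbf H,\nabla\varphi\rangle|\le C\sqrt{n/p}.$$

*Proof.* We have $Z=p^{-1}\sum_j\sum_{i\ne l}a_iw_lY_{ji}Y_{jl}$, and $a_i$ depends only on column $i$. Let $\eta_j$ be the image of the identity function under $\mathcal S$, so that $\mathrm E\eta_j(Y_{jl})=1$. Applying (6) in $Y_{jl}$ gives
$$\mathrm E(Z\varphi)-\mathrm E\langle\mathbf H,\nabla\varphi\rangle=\frac2p\mathrm E\langle\mathcal T,\nabla\varphi\rangle,$$
where
$$\mathcal T_{lb}=w_l\sum_{i\ne l}a_iN^l_{ib},\qquad N^l_{ib}=\sum_j\eta_j(Y_{jl})Y_{ji}Y_{jb}-p\mathbf 1_{\{i=b\}}.$$
Each $N^l_{ib}$ is a sum of independent centred terms, so its $L^4$ norm is $O(\sqrt p)$. The $L^4$ norm of $a_i$ is $O(\sqrt{p/n})$. Hence $\mathrm E(a_iN^l_{ib})^2\le Cp^2/n$.

Given columns $l$ and $b$, the products $a_iN^l_{ib}$ with $i\notin\{l,b\}$ are independent, with common mean
$$x_2\sqrt{\frac p{nv}}\sum_j\kappa_j\eta_j(Y_{jl})Y_{jb}.$$
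This mean has second moment $O(p/n)$ if $b\ne l$, and $O(p^2/n)$ if $b=l$. Thus $\mathrm E\mathcal T_{lb}^2\le Cw_l^2p^2$ for $b\ne l$, and $\mathrm E\mathcal T_{ll}^2\le Cw_l^2np^2$. It follows that $\mathrm E\|\mathcal T\|_F^2\le Cnp^2$, and Lemma 1(b) completes the proof. $\square$

**Lemma 3.** *Under the conditions of Proposition 1(b), take $x=(h_1,h_2)$. The total variation distance between the laws of $\mathbf G_\theta$ and $\mathbf G_0+\mathbf H(\mathbf G_0)$ tends to $0$.*

*Proof.* Put $c=\kappa^T\theta/v$. Then $a=\|\theta\|^2w/2+cd$, $\|\theta\|^2=O(\sqrt p)$ and $c=O(n^{-1/2})$. For $s\in[0,1]$, let
$$a_s=s\|\theta\|^2w+cd,\qquad\mathbf H_s=(a_sw^T+wa_s^T)^\circ.$$
It is enough to prove that, uniformly in $s$ and $\varphi\in\mathcal C$,
$$\frac d{ds}\mathrm E\varphi(\mathbf G_{s\theta})-\mathrm E\langle\mathbf H_s,\nabla\varphi\rangle(\mathbf G_{s\theta})=o(1).\tag{10}$$
Indeed, $\varphi_s(\mathbf G)=\varphi(\mathbf G+\int_s^1\mathbf H_u(\mathbf G)\,du)$ belongs to $\mathcal C$ and satisfies $\partial_s\varphi_s=-\langle\mathbf H_s,\nabla\varphi_s\rangle$. So (10) shows that $\mathrm E\varphi_s(\mathbf G_{s\theta})$ changes by $o(1)$ between $s=0$ and $s=1$. Since $\int_0^1\mathbf H_u\,du=\mathbf H$, this is the assertion.

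*Step 1: reduction.* The left side of (10) equals
$$2\mathrm E\big[\{\mathbf Y^T\theta-c\,d(\mathbf G_{s\theta})\}^T(\nabla\varphi)w\big]+2\mathrm E\sum_i(a_s)_iw_i(\nabla\varphi)_{ii}.$$
Also $d(\mathbf G_{s\theta})-d(\mathbf G_0)=2s\,w\circ\mathbf Y^T\theta+s^2\|\theta\|^2w\circ w$. Hence both $c\{d(\mathbf G_{s\theta})-d(\mathbf G_0)\}$ and $a_s\circ w$ have mean squared norm $O(p/n)$. By Lemma 1(b), their contributions are $O(n^{-1/2})$. It remains to show that
$$A=\sum_{j,i}\mathrm E\big[g_j(Y_{ji})\,(\nabla\varphi(\mathbf G_{s\theta})w)_i\big]=o(1),\qquad g_j(y)=\theta_jy-c(y^2-1).$$

*Step 2: expansion.* We iterate (6), in the manner of the cumulant expansions of Khorunzhy et al. (1996). A *word of level $t$* is a sequence $\omega=(i,a_1,b_1,\ldots,a_t,b_t)$ in $\{1,\ldots,n\}$ in which each $a_u$ equals an earlier letter. We write $|\omega|=t$. There are at most $C_tn^{t+1}$ such words.

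Put $\Psi_{(i)}=((\nabla\varphi)w)_i$, and let $\Psi_{\omega ab}$ be the derivative of $\Psi_\omega$ in the direction $e_ae_b^T+e_be_a^T$. These functions are evaluated at $\mathbf G_{s\theta}$. For row $j$, define
$$P^j_{(i)}=g_j(Y_{ji}),\qquad P^j_{\omega ab}=(Y_{jb}+s\theta_jw_b)\,\mathcal S_a\mathrm E_{<a}P^j_\omega.$$
Here $\mathrm E_{<a}$ integrates out $Y_{j1},\ldots,Y_{j,a-1}$, and $\mathcal S_a$ applies $\mathcal S$ in $Y_{ja}$. The variable $P^j_\omega$ depends only on the $Y_{ja}$ with $a$ in $\omega$.

Telescope $P^j_\omega-\mathrm EP^j_\omega=\sum_a(\mathrm E_{<a}-\mathrm E_{<a+1})P^j_\omega$ and apply (6). This gives
$$\mathrm E(P^j_\omega\Psi_\omega)=\mathrm EP^j_\omega\,\mathrm E\Psi_\omega+\sum_{a\in\omega}\sum_b\mathrm E(P^j_{\omega ab}\Psi_{\omega ab}),$$
where $a$ ranges over the distinct letters of $\omega$. Hence, for every fixed $K$,
$$A=\sum_{t=1}^{K-1}\sum_{|\omega|=t}\Big(\sum_j\mathrm EP^j_\omega\Big)\mathrm E\Psi_\omega+\sum_j\sum_{|\omega|=K}\mathrm E(P^j_\omega\Psi_\omega).\tag{11}$$

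Write $P^j_\omega=\sum_{l=0}^tP^{j,l}_\omega$, where $P^{j,l}_\omega$ collects the terms with $l$ factors of the form $s\theta_jw_b$. Put $\vartheta_j=|\theta_j|+|c|$. By (7), the $L^2$ norm of $P^{j,l}_\omega$ is at most $C\vartheta_j(|\theta_j|/\sqrt n)^l$. By Lemma 1(a), the terms in (11) with given $j$, $t$ and $l$ therefore contribute at most
$$C\vartheta_j|\theta_j|^l\,n^{(t+1-l)/2}p^{-(t+1)/2}.\tag{12}$$

*Step 3: the remainder and the terms with $l\ge1$.* Let $\zeta=\max(\sqrt{n/p},p^{-1/4})$. Both $\sqrt n$ and $|\theta_j|$ are at most $C\zeta\sqrt p$, and
$$\sum_j\vartheta_j\le C(p^{3/4}+p/\sqrt n)=o(p),\qquad\frac{\sqrt n}p\sum_j\vartheta_j|\theta_j|\le C\zeta.$$
By (12), the last sum in (11) is $O(p\zeta^{K+1})$. Since $p\ge n^{1+\varepsilon}$, this tends to $0$ for a large fixed $K$. Again by (12), the terms with $l\ge1$ contribute $O(\zeta)$.

*Step 4: the terms with $l=0$.* The variable $P^{j,0}_\omega$ is a product with one univariate factor for each distinct letter. If a letter occurs only once, its factor has mean zero. So only words in which every letter occurs at least twice remain. These have at most $t$ distinct letters.

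At level $1$ they are the words $(i,i,i)$. By (6) and the choice of $c$,
$$\sum_j\mathrm EP^{j,0}_{(i,i,i)}=\frac12\sum_j\mathrm E[g_j(Y_{ji})Y_{ji}^2]=\frac12(\kappa^T\theta-cv)=0.$$

Now let $t\ge2$. There are $O(n^{t-1})$ words with fewer than $t$ distinct letters. By Lemma 1(a), they contribute at most $Cn^{(t-1)/2}p^{-(t+1)/2}\sum_j\vartheta_j=o(1)$.

In each of the $O(n^t)$ remaining words, one letter occurs three times and the others twice. Consider the part of $P^{j,0}_\omega$ arising from $\theta_jy$, with the coefficient $\theta_j$ removed. The factor of a letter is built from the constant $1$ by one operation per occurrence, either multiplication by $y$ or application of $\mathcal S$. Intermediate expectations split these operations into strings whose means multiply. A string of length one, or one that starts with $\mathcal S$, has mean zero. By (6), the other strings have means
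$$\mathrm E\,y^2=\mathrm E\,\mathcal Sy=1,\qquad\mathrm E\,y^3=\mathrm E\,\mathcal S(y^2)=\kappa_j,\qquad\mathrm E\,y\mathcal Sy=\mathrm E\,\mathcal S\mathcal Sy=\kappa_j/2.$$
So the part arising from $\theta_jy$ has mean $c_\omega\kappa_j\theta_j$, where $c_\omega\in\{0,1/2,1\}$ does not depend on $j$. Consequently
$$\Big|\sum_j\mathrm EP^{j,0}_\omega\Big|\le|\kappa^T\theta|+Cp|c|\le Cp/\sqrt n.$$
By Lemma 1(a), these words contribute at most
$$C\frac p{\sqrt n}\,n^{t/2}p^{-(t+1)/2}=C(n/p)^{(t-1)/2}=o(1).$$
Thus $A=o(1)$, uniformly in $s$ and $\varphi$. $\square$

*Proof of Proposition 1.* (a) Fix $x$ and let $\phi_n$ be the characteristic function of $Z(\mathbf G_0)$. Apply Lemma 2 to $\cos(tZ)$ and $\sin(tZ)$, and use (9). This gives $\phi_n'(t)=-t\|x\|^2\phi_n(t)+o(1)$, uniformly for bounded $t$. Hence $\phi_n(t)\to\exp(-t^2\|x\|^2/2)$, and the Cramér–Wold device proves (a).

(b) Take $x=(h_1,h_2)$ and pass to a subsequence along which $x$ converges. Let $h=\lim\|x\|$ and fix $L>0$. Let $\varphi\in\mathcal C$ have compact support in $\{Z<L\}$, and define
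$$\phi_s(\mathbf G)=\varphi(\mathbf G+(1-s)\mathbf H)\exp(sZ-s^2\mathcal I/2),\qquad0\le s\le1.$$
Since $\mathcal I\ge0$, we have $|\phi_s|\le e^L$. Direct differentiation gives $\partial_s\phi_s=Z\phi_s-\langle\mathbf H,\nabla\phi_s\rangle$. Integrating Lemma 2 over $s$ yields
$$\big|\mathrm E\varphi(\mathbf G_0+\mathbf H)-\mathrm E[\varphi(\mathbf G_0)e^{Z-\mathcal I/2}]\big|\le Ce^L\sqrt{n/p}.$$
This is a total variation bound on the open set $\{Z<L\}$. It therefore holds for every measurable $\varphi$ with $|\varphi|\le1$ that vanishes outside this set.

Put $\mathcal L=e^{Z-\mathcal I/2}\mathbf 1_{\{Z<L\}}$, evaluated at $\mathbf G_0$. By Lemma 3, for any $b>0$,
$$\begin{aligned}\mathrm E\varphi_n(\mathbf G_\theta)&\le\mathrm E[\varphi_n(\mathbf G_0)\mathcal L]+\Pr(Z+\mathcal I\ge L)+o(1)\\&\le b\alpha+\mathrm E(\mathcal L-b)_++\Pr(Z+\mathcal I\ge L)+o(1).\end{aligned}$$
By (a) and (9), $(Z,\mathcal I)$ converges in law to $(h\xi,h^2)$ with $\xi\sim N(0,1)$. Let $n\to\infty$ and then $L\to\infty$. The upper limit of the power is at most $b\alpha+\mathrm E(e^{h\xi-h^2/2}-b)_+$. For $b=e^{hz_\alpha-h^2/2}$, this equals $\Phi(h-z_\alpha)$. $\square$

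*Proofs of Theorem 1 and Corollary 1.* By a subsequence argument, we may assume that $h_1$ converges and that $h_2$ converges in $[-\infty,\infty]$. If $|h_2|\to\infty$, Theorem 2 shows that a test based on $|Q_2|$ has power tending to $1$, as required. So suppose that $h_2$ is bounded.

Let $w_i=1/(n_1\sqrt\tau)$ in the first sample and $w_i=-1/(n_2\sqrt\tau)$ in the second. By translation invariance, we may take $n_1\mu_1+n_2\mu_2=0$. The $i$th observation then has mean $w_i\delta/\sqrt\tau$. An invariant test is a function of the Gram matrix of the observations, which equals
$$\sum_{j\le r}(\lambda_j+\sigma^2)y_jy_j^T+\sigma^2\mathbf G_\theta,\qquad\theta=\frac{\tilde{\mathbf V}^T\delta}{\sigma\sqrt\tau}.$$
Here $y_j\in\mathbb R^n$ collects the $j$th components, and $\mathbf G_\theta$ is formed from the last $p-r$ components.

The first sum is independent of $\mathbf G_\theta$ and has the same law under both hypotheses, so it can be integrated out. Proposition 1(b), with $p-r$ in place of $p$, gives the upper bound.

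The matching lower bound follows from Corollary 2(a), with $(x_1,x_2)$ pointing along $\lim(h_1,h_2)$, or arbitrary if that limit is zero. An arbitrarily small increase of the critical value makes the size at most $\alpha$ for large $n$.

Corollary 1 follows from Theorem 1, (4) and $h_1\asymp n\|\delta\|^2/\sqrt p$. $\square$

## Appendix B. Proofs of the results in Section 3

The statistics are unchanged by rotation and rescaling, so we take $\mathbf U=\mathbf I_p$ and $\sigma=1$. Let $\mathbf\Pi$ project onto the last $p-r$ coordinates. Write $\mathbf M=\mathbf D\mathbf B\mathbf D=\mathbf\Pi+\mathbf\Delta$. For matrices, $\|\cdot\|$ is the operator norm.

**Lemma 4** (Vershynin, 2011, Theorem 1.1). *Let $\mathbf E$ be a $q\times b$ matrix with independent centred entries whose fifth absolute moments are uniformly bounded. For every fixed $a\times q$ matrix $\mathbf A$, we have $\mathrm E\|\mathbf A\mathbf E\|\le C\|\mathbf A\|(\sqrt a+\sqrt b)$.*

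**Lemma 5.** *Under the conditions of Theorem 2, for deterministic unit vectors $x,x'$ in the range of $\mathbf\Pi$,*
$$\|\mathbf\Delta\|_F=O_P(\sqrt{p/m}),\qquad\|\mathbf\Delta x\|=O_P(1),\qquad x^T\mathbf\Delta x'=O_P(p^{-1/2}).$$

*Proof.* For $r=0$ we have $\mathbf\Delta=0$, so let $r\ge1$. Let $\mathbf D_1$ be the leading $r\times r$ block of $\mathbf D$. Write the first $r$ rows of $\mathbf W_k$ as $\mathbf D_1\mathbf A_k$ and the others as $\mathbf E_k$. Then $\mathbf A_k\mathbf A_k^T/m\to\mathbf I_r$ in probability. By Lemma 4,
$$\|\mathbf E_k\|=O_P(\sqrt p),\qquad\|\mathbf E_1^T\mathbf E_2\|=O_P(\sqrt{mp})=o_P(mp^\beta).$$

By Weyl's inequality, the $r$th singular value of $\mathbf W_1^T\mathbf W_2$ is at least $mp^\beta/C$ with probability tending to $1$. The same then holds for $(\mathbf A_1\mathbf L_1)^T\mathbf D_1^2(\mathbf A_2\mathbf L_2)$. Since $\|\mathbf A_k\mathbf L_k\|=O_P(\sqrt m)$ and $\|\mathbf D_1^2\|\le Cp^\beta$, it follows that $\|(\mathbf A_k\mathbf L_k)^{-1}\|=O_P(m^{-1/2})$.

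Put $\mathbf N_k=\mathbf E_k\mathbf L_k(\mathbf A_k\mathbf L_k)^{-1}$ and $\mathbf\Gamma=(\mathbf D_1^2+\mathbf N_1^T\mathbf N_2)^{-1}$. Then
$$\|\mathbf N_k\|+\|\mathbf N_1^T\mathbf N_2\|=O_P(\sqrt{p/m}),\qquad\|\mathbf N_k^Tx\|=O_P(1),\qquad\|\mathbf\Gamma\|=O_P(p^{-\beta}),$$
where the middle bound uses $\mathrm E\|\mathbf E_k^Tx\|^2=m$. Substitution in the definition of $\mathbf B_0$ gives
$$\mathbf D\mathbf B_0\mathbf D-\mathbf\Pi=\begin{pmatrix}\mathbf D_1^2\mathbf\Gamma\mathbf N_1^T\mathbf N_2&-\mathbf D_1^2\mathbf\Gamma\mathbf N_1^T\\-\mathbf N_2\mathbf\Gamma\mathbf D_1^2&-\mathbf N_2\mathbf\Gamma\mathbf N_1^T\end{pmatrix}.$$
Each block has rank at most $r$. Since $\beta\ge1/2$, the three bounds hold for this matrix and its transpose, and hence for $\mathbf\Delta$. $\square$

*Proof of Theorem 2.* Removing $o(n)$ observations changes $h_1$ and $h_2$ by factors $1+o(1)$. We therefore write $n$ and $\tau$ for $N$ and $\tau'$. After a translation,
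$$X_i=\mathbf D(Y_i+w_i\theta),\qquad\theta=\mathbf D^{-1}\delta/\sqrt\tau,$$
where $\|\mathbf\Pi\theta\|^2=O(\sqrt p)$ and $\|\theta-\mathbf\Pi\theta\|=O(1)$. Let $\mathbf G_0$ be the Gram matrix of the $\mathbf\Pi Y_i$, and define $d$, $R_1$ and $R_2$ from it with dimension $p-r$. Proposition 1(a) gives the limit law of $(R_1,R_2)$.

*Step 1: bounds involving $\mathbf M$.* Let $s=(\kappa_jM_{jj})_{j\le p}$, so that $\|s-\gamma\|\le C\|\mathbf\Delta\|_F$. By Lemma 5,
$$\operatorname{tr}\mathbf M^2=p+o_P(p),\qquad\operatorname{tr}\mathbf M^4=o_P(p^2),\qquad\theta^T\mathbf M\theta=\|\mathbf\Pi\theta\|^2+o_P(\sqrt p),\tag{13}$$
and $\|\mathbf M\theta\|=O_P(p^{1/4}+\sqrt{p/m})=o_P(\sqrt p)$. The same lemma gives
$$\|\mathbf Ms\|+|s^T\mathbf M\theta-\gamma^T\theta|=O_P(\sqrt p+p/m)=o_P(p/\sqrt n).\tag{14}$$

Moments below are conditional on $\mathbf M$, which is independent of the $Y_i$. We use the standard fact that $Y_1^T\mathbf AY_1-\operatorname{tr}\mathbf A$ and $Y_1^T\mathbf AY_2$ have $L^4$ norms at most $C\|\mathbf A\|_F$.

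Put $q_i=Y_i^T\mathbf MY_i-\operatorname{tr}\mathbf M$ and $\xi_i=\theta^T\mathbf MY_i$. Let $\mathbf O$ have zero diagonal and off-diagonal entries $Y_i^T\mathbf MY_l$. For deterministic $x$ with $\|x\|_\infty=O(n^{-1/2})$, we claim that
$$x^T\mathbf O^2w=np\{x^Tw+o_P(1)\}.\tag{15}$$
The left side is $\sum_{i,l,l'}x_lw_{l'}O_{il}O_{il'}$, and its mean is $(n-1)x^Tw\operatorname{tr}\mathbf M^2$. The covariance of two products $O_{il}O_{il'}$ vanishes if some index occurs only once among their eight index positions. With four distinct indices, the two products are either independent or form a four-cycle, whose expectation is $\operatorname{tr}\mathbf M^4$. The other $O(n^3)$ covariances are $O(\|\mathbf M\|_F^4)$. The variance is thus at most $C(n^2\operatorname{tr}\mathbf M^4+n\|\mathbf M\|_F^4)=o_P(n^2p^2)$, which proves (15).

*Step 2: centring.* Expanding the definitions and dropping terms that are constant within groups gives
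$$\mathbf J\hat q=\mathbf J(q+e),\qquad\mathbf J\hat t=\mathbf J(\mathbf Ow+\xi-w\circ e),\qquad e=2w\circ\xi-\frac2n(q+\mathbf O\mathbf 1_n).$$
Second moment bounds show that
$$\|q-d\|+\|\xi\|=o_P(\sqrt{np}),\qquad\|e\|=O_P(\sqrt p),\qquad\|e+2\mathbf O\mathbf 1_n/n\|=o_P(\sqrt p).$$
They also show that the rank two projection $\mathbf I-\mathbf J$ maps each of $q$, $\mathbf Ow$ and $\xi$ to a vector of norm $O_P(\sqrt p)$. By the law of large numbers for $\|d\|^2$, and by (15) with $x=w$,
$$\|\mathbf J\hat q\|^2=nv\{1+o_P(1)\},\qquad\|\mathbf J\hat t\|^2=np\{1+o_P(1)\}.\tag{16}$$
Since $\mathbf 1_n^Tw=0$, (15) with $x=\mathbf 1_n/\sqrt n$ gives $e^T\mathbf Ow=o_P(p\sqrt n)$. The Cauchy–Schwarz inequality handles the other terms containing $e$. Hence
$$\hat q^T\mathbf J\hat t=q^T\mathbf Ow+q^T\xi+o_P(p\sqrt n).\tag{17}$$

*Step 3: the statistic $Q_2$.* We have $\mathrm E(q_iY_i)=s$ and $\operatorname{Var}(q_i\xi_i)\le C\|\mathbf M\|_F^2\|\mathbf M\theta\|^2$. By (14),
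$$q^T\xi=n\gamma^T\theta+o_P(p\sqrt n).$$

For symmetric $\mathbf A$, let $b_i(\mathbf A)$ be the vector $(Y_i^T\mathbf AY_i-\operatorname{tr}\mathbf A)Y_i$ minus its mean. Put $\mathcal U(\mathbf A,\mathbf A')=\sum_{i\ne l}w_l\,b_i(\mathbf A)^T\mathbf A'Y_l$. Terms belonging to different unordered pairs are uncorrelated, so $\mathrm E\,\mathcal U(\mathbf A,\mathbf A')^2\le Cn\|\mathbf A\|_F^2\|\mathbf A'\|_F^2$. Lemma 5 and (14) now give
$$q^T\mathbf Ow-d^T\mathbf G_0^\circ w=\mathcal U(\mathbf\Delta,\mathbf M)+\mathcal U(\mathbf\Pi,\mathbf\Delta)+(n-1)(\mathbf Ms-\gamma)^T\sum_lw_lY_l=o_P(p\sqrt n).$$
Since $n\gamma^T\theta/\sqrt{npv}=h_2$, relations (16) and (17) yield the expansion of $Q_2$.

*Step 4: the statistic $Q_1$.* There are deterministic coefficients $c_{il}=w_iw_l\{1+O(1/n)\}$ such that
$$\tau^{-1}T_{CQ}(\mathbf B)=\sum_{i\ne l}c_{il}O_{il}+2w^T\xi+\theta^T\mathbf M\theta.$$
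The first sum differs from $w^T\mathbf G_0^\circ w$ by a centred variable of variance $O(\|\mathbf\Delta\|_F^2+p/n^2)$. The second term is $O_P(\|\mathbf M\theta\|)$. By (13),
$$\tau^{-1}T_{CQ}(\mathbf B)=w^T\mathbf G_0^\circ w+\|\mathbf\Pi\theta\|^2+o_P(\sqrt p).$$
Together with (16), this gives the expansion of $Q_1$. $\square$
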